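# The Memory Cost of a Guaranteed Set-Membership Estimate Under Independent Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A set-bounding algorithm promises, for every data sequence, a region containing all parameter vectors consistent with the data. This paper bounds the size of that region for a filter with $N$ real parameters and $M$ bits of state, run on independent standard Gaussian input vectors. Suppose that the noise is independent of the inputs and at most half the error bound $\gamma$, and that the initial region is large. After $n$ samples, with $n/N$ above a constant, the exact membership set has radius at most $\gamma$ with high probability. Yet every such algorithm, with high probability, reports a radius at least of order $\gamma N/(\sqrt{M+N\log n}\,\log^{3/2}n)$. A bounding spheroids recursion matches this bound up to logarithmic factors, for memory between nearly linear and quadratic, when the initial radius is polynomial in $N$ and the record is sufficiently long and of polynomial length. In this regime, linear memory loses a factor of about $\sqrt N$ and tight guarantees need nearly quadratic memory. If a small failure probability is allowed, one random probe vector reduces the loss to a logarithmic factor.**

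## I. INTRODUCTION

Region estimates with a hard guarantee are what distinguish set-membership methods from other adaptive techniques. The exact membership set is too complicated to propagate, so recursive algorithms enclose it in a simpler set, such as an ellipsoid [2], a parallelotope [3], or a box computed from retained constraints [4]. For a filter with $N$ parameters, these algorithms store at least of the order of $N^2$ numbers.

Gollamudi, Nagaraj, Kapoor, and Huang [1] obtained region estimates at linear complexity. They distinguished a point-wise approach from a set-bounding approach and showed that both lead to the set-membership normalized least mean squares (SM-NLMS) algorithm. The two outputs of that algorithm behave very differently. Each update lowers the squared radius $\sigma_n^2$ of the spheroid by the squared step length. It lowers the squared distance from the center $\theta_n$ to any feasible $\theta_*$ by at least as much. Hence $\sigma_n^2\ge\sigma_0^2-\|\theta_0-\theta_*\|^2$ for all $n$, however accurate the center becomes. Could a better algorithm of linear complexity bound the membership set tightly, at least on long records of ideal data?

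Existing memory lower bounds do not answer this question. Those for singularity testing [5] and covariance sketching [6] concern worst-case matrices. Dagan, Kur, and Shamir [7] showed that finding an approximate null vector of $N-1$ Gaussian vectors takes quadratic memory. For Gaussian regression with subquadratic memory, Sharan, Sidford, and Valiant [8] showed that accuracy $\eta$ takes $\Omega(N\log\log(1/\eta))$ samples. This was recently raised to $\Omega(N\log(1/\eta))$ [9], an order that NLMS attains. In the present problem an accurate estimate is easy to find, and far more samples may be used to certify it.

This paper shows that, for independent Gaussian input vectors, polynomially many further samples do not suffice. The main result is a property of any recursion with $M$ bits of state. The state reached on white Gaussian inputs is, with high probability, also reached on inputs that all lie within distance about $\sqrt{M/N}$ of a subspace of half the dimension, up to factors logarithmic in the record length. A typical input has length $\sqrt N$, so the recursion cannot be certain that it was well excited. Any guaranteed region must then be large, whatever its shape and however much computation is spent on it.

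Several ingredients are borrowed. The geometry of subspaces was used for memory bounds in [7]. The rule by which the proof retains exceptional inputs adapts the fixing of non-dense coordinates in [10], and it is applied along a merge-and-reduce tree [11]. Bounding a matrix norm with a random probe is due to Dixon [12].

Section II formulates the problem. Section III proves the lower bound. Section IV derives an algorithm that matches it up to logarithmic factors when the noise is at most half the error bound, and a randomized algorithm that escapes it.

## II. SET BOUNDING WITH FINITE MEMORY

Consider inputs $x_t\in\mathbb R^N$, desired outputs $d_t\in\mathbb R$, and an error bound $\gamma>0$. The initial spheroid is $\mathcal S_0=\{\theta:\|\theta\|\le\sigma_0\}$, where $\sigma_0\ge\gamma$. The membership set is

$$\psi_n=\{\theta\in\mathcal S_0:\ |d_t-\theta^Tx_t|\le\gamma\ \text{ for all } t\le n\}.\tag{1}$$

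The radius $\operatorname{rad}\mathcal S$ of a set is that of the smallest ball containing it. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, $N$ exceeds an absolute constant, and logarithms are natural.

*Formulation 1—Bounding Recursion:* An *$M$-bit recursion* has a fixed initial state $z_0$ and states

$$z_t=F_t(z_{t-1},x_t,d_t)\in\{0,1\}^M,\tag{2}$$

where the $F_t$ are arbitrary Borel maps. It reports a set $\mathcal S_n\subset\mathbb R^N$ determined by $n$ and $z_n$. It is a *bounding recursion* if $\psi_n\subset\mathcal S_n$ for every $n$ and every data sequence.

This covers every finite-precision set-bounding algorithm whose rounding preserves its guarantee. The guarantee must hold for all data, but the size of the reported set will be measured on the following benign data.

*Formulation 2—Gaussian Data:* The inputs are independent $\mathcal N(0,I_N)$ vectors, and $d_t=\theta_*^Tx_t+v_t$ for a fixed $\theta_*$ with $\|\theta_*\|\le\sigma_0/2$. The sequence $(v_t)$ is independent of the inputs and satisfies $|v_t|\le\gamma$.

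The *slack* at time $t$ is $\varepsilon_t=\gamma-|v_t|$. The slacks up to time $n$, in increasing order, are $\varepsilon_{(1)}\le\dots\le\varepsilon_{(n)}$. The following standard estimate is the benchmark.

*Proposition 1:* There is an absolute integer $K$ such that, for Gaussian data and $n\ge KN$, we have $\operatorname{rad}\psi_n\le\varepsilon_{(KN)}$ with probability at least $1-e^{-N}$.

*Proof:* Condition on $(v_t)$ and take the $KN$ times of smallest slack. Put $y_t=-x_t$ if $v_t\ge0$ and $y_t=x_t$ otherwise. These are independent standard Gaussian vectors, and $\theta_*+w\in\psi_n$ implies $w^Ty_t\le\varepsilon_t$.

By the net theorem [13], $C(V+u)$ independent points meet every set of probability at least $0.15$ in a class of VC dimension $V$, except with probability $e^{-u}$. Half-spaces have VC dimension $N+1$, and each half-space $\{y:w^Ty\ge\|w\|\}$ has probability above $0.15$. Thus, for every $w$, one of the chosen times satisfies $\|w\|\le w^Ty_t$. ∎

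## III. LOWER BOUND FOR ALL BOUNDING RECURSIONS

The first theorem concerns recursions that read only the inputs. Let $\Pi_W$ denote the orthogonal projector onto a subspace $W$.

*Theorem 1:* Let an $M$-bit recursion read $n\ge N$ independent $\mathcal N(0,I_N)$ vectors, and put $k=M/N+\log n$. With probability at least $1-n^{-2}$, its final state is also the final state on some sequence $x_1',\dots,x_n'$ such that

$$\max_{t\le n}\|\Pi_Wx_t'\|\le C\sqrt k\,\log(2n/N)\tag{3}$$

for some subspace $W$ of dimension $\lceil N/2\rceil$.

A short block of inputs is exactly orthogonal to many subspaces, and $M$ bits say little about which ones. The difficulty is to make one subspace serve all blocks. The intermediate states cannot be held fixed, because a state may contain an entire input vector. Adjusting the subspace block by block would accumulate about $n/N$ errors. The proof therefore merges blocks along a binary tree, keeping exact orthogonality to a few exceptional inputs at each node. It then resamples the whole record from the root down.

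Put

$$h=\lfloor N/8\rfloor,\qquad r=\lceil N/2\rceil,\qquad \delta=n^{-4},\qquad \Lambda=4^M(n+1)^{3h},$$

so that $\log(\Lambda/\delta)\le CNk$. For $r$-dimensional subspaces, let $D(U,W)=\|\Pi_U-\Pi_W\|_F$.

For an index set $I$ with $|I|\le2h$, write $x_I=(x_t)_{t\in I}$. A subspace is *uniform in $x_I^\perp$* if it is uniformly distributed among the $r$-dimensional subspaces orthogonal to these vectors. Let $Q_I$ be the law of $(x_I,U)$ when the vectors are independent standard Gaussians and $U$ is uniform in $x_I^\perp$. By rotational invariance, if $I\subset A$, the marginal of $(x_I,U)$ under $Q_A$ is $Q_I$.

We use concentration of measure [14], [15]. If $f$ is 1-Lipschitz, then

$$P(f\ge Ef+u)\le e^{-cmu^2},\qquad u\ge0.\tag{4}$$

This holds with $m=1$ for a standard Gaussian vector. For $m\ge3$, it holds for the uniform measure on the unit sphere of $\mathbb R^m$ and on $SO(m)$ with the Frobenius distance. Since $O\mapsto O\Pi O^T$ is 2-Lipschitz, it also holds for uniform subspaces of $\mathbb R^m$ with the distance $D$.

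*Lemma 1:* Let $\pi_0$ be the uniform law on the $r$-dimensional subspaces of a space of dimension at least $3N/4$. Let $\pi\le B\pi_0$ be a probability measure. There is a coupling of $U\sim\pi$ and $W\sim\pi_0$, depending measurably on $(\pi,\pi_0)$, with

$$P\Big(D(U,W)>C\sqrt{\log(B/\delta)/N}\Big)\le\delta.$$

*Proof:* Let $\mathcal F$ be a closed set with $\pi(\mathcal F)>\delta$, so that $\pi_0(\mathcal F)>\delta/B$. Let $f$ be the distance to $\mathcal F$. Applying (4) to $-f$ gives $E_{\pi_0}f\le C\sqrt{\log(B/\delta)/N}$. Applying it to $f$ then gives $\pi_0(f\le\rho)\ge1-\delta$ for $\rho=C\sqrt{\log(B/\delta)/N}$.

Hence every closed $\mathcal F$ satisfies $\pi(\mathcal F)\le\pi_0(D(\cdot,\mathcal F)\le\rho)+\delta$. By Strassen's theorem [16], this condition yields a coupling with $P(D>\rho)\le\delta$. For measurability, choose an optimal plan for the continuous cost $\min\{1,(D/\rho-1)_+\}$. Such plans can be selected measurably [17, Cor. 5.22], and they satisfy $P(D>2\rho)\le\delta$. ∎

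*Lemma 2:* Let $|I|<2h$ and $t\notin I$. Under $Q_{I\cup\{t\}}$, conditionally on $(x_I,U)$, for each fixed $r$-dimensional $W$ and each $u>0$,

$$P\big(\|\Pi_Wx_t\|>C_1(D(U,W)+\sqrt u)\big)\le3e^{-u},$$

where $C_1$ is an absolute constant.

*Proof:* By rotational invariance, the conditional law of $x_t$ is that of $g+\chi\omega$, with $g$, $\chi$, and $\omega$ independent. Here $g$ is standard Gaussian in the span of $x_I$, and $\chi$ is the length of a standard Gaussian vector of dimension $N-|I|$. The vector $\omega$ is uniform on the unit sphere of $x_I^\perp\cap U^\perp$, a space of dimension at least $N/4$.

Put $\Delta=\Pi_W-\Pi_U$ and $D=\|\Delta\|_F$. Then $\Pi_Wx_t=\Delta x_t$, and $\Delta$ has operator norm at most one. Also $E\|\Delta g\|\le D$, $E\|\Delta\omega\|\le2D/\sqrt N$, and $E\chi\le\sqrt N$. By (4), each of

$$\|\Delta g\|\le D+C\sqrt u,\qquad \|\Delta\omega\|\le\frac{C(D+\sqrt u)}{\sqrt N},\qquad \chi\le\sqrt N+C\sqrt u$$

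fails with probability at most $e^{-u}$. Since $\|\Delta\omega\|\le1$, the last inequality gives $\chi\|\Delta\omega\|\le\sqrt N\|\Delta\omega\|+C\sqrt u$. The claim follows. ∎

*Proof of Theorem 1:* Split $\{1,\dots,n\}$ into $\lceil n/h\rceil$ consecutive intervals of at most $h$ times each. Make them the leaves of a binary tree of depth $L\le C\log(2n/N)$, in which every internal node is the union of two adjacent intervals. There are fewer than $n$ internal nodes.

Each node $\nu=(a,b]$ will have a *summary*

$$\Sigma_\nu=(z_a,z_b,J_\nu,x_{J_\nu}),\qquad J_\nu\subset\nu,\quad |J_\nu|\le h.$$

At a leaf, $J_\nu=\nu$. The other summaries are defined from the leaves upward.

*Step 1: Retaining the exceptional inputs.* Let $\nu=(a,b]$ have children $\nu'$ and $\nu''$. Put $A=J_{\nu'}\cup J_{\nu''}$, and call $(z_a,z_b,A)$ the *label*. Conditionally on the inputs and all earlier draws, draw $U=U_\nu$ uniform in $x_A^\perp$.

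For a fixed set $A_0$, the vectors $x_{A_0}$ are independent Gaussians. Therefore, for every event $\mathcal E\subset\{A=A_0\}$ and every $I\subset A_0$,

$$P\big(\mathcal E,\ (x_I,U)\in\cdot\,\big)\le Q_I.\tag{5}$$

We build a list of distinct elements of $A$, starting from the empty list. Let $\mathcal E_{\ell,\tau}$ be the event that the label is $\ell$ and the list begins with $\tau$. These events are defined by induction on the length of $\tau$, as follows.

For $t\in A\setminus\tau$, let $f_{\ell,\tau,t}(x_\tau,x_t,U)$ be the density of the measure

$$P\big(\mathcal E_{\ell,\tau},\ (x_\tau,x_t,U)\in\cdot\,\big)$$

with respect to $Q_{\tau\cup\{t\}}$. It exists by (5). Let $\bar f_{\ell,\tau,t}(x_\tau,U)$ be its conditional mean under $Q_{\tau\cup\{t\}}$ given $(x_\tau,U)$. Call $t$ *heavy* if

$$f_{\ell,\tau,t}>e^\beta\bar f_{\ell,\tau,t},\qquad \beta=\frac{\log(\Lambda/\delta)}h\le Ck.\tag{6}$$

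Append the smallest heavy index to the list. Stop when there is none or when the list has length $h$. Let $J_\nu$ be the set of entries of the final list.

By Markov's inequality, (6) has conditional probability at most $e^{-\beta}$ under $Q_{\tau\cup\{t\}}$, given $(x_\tau,U)$. By (5) and successive conditioning, $P(\mathcal E_{\ell,\tau})\le e^{-\beta h}$ whenever $|\tau|=h$. There are at most $\Lambda$ such pairs $(\ell,\tau)$, so

$$P(|J_\nu|=h)\le\delta.\tag{7}$$

*Step 2: Making the subspaces uniform.* Let $\mu$ be one of $\nu,\nu',\nu''$, so that $J_\mu\subset A$. The discrete part $s$ of $\Sigma_\mu$, consisting of two states and the set $J=J_\mu$, takes at most $\Lambda$ values. Summing (5) over the at most $\Lambda$ values of $A$ gives, for each value of $s$,

$$P\big(s,\ (x_J,U)\in\cdot\,\big)\le\Lambda Q_J.$$

Let $p_s(x_J)$ be the density of $P(s,\ x_J\in\cdot\,)$ with respect to Gaussian measure. The event $p_s(x_J)<\delta/\Lambda$ has total probability at most $\delta$. Outside it, the conditional law of $U$ given $\Sigma_\mu$ is at most $\Lambda^2/\delta$ times the uniform law in $x_J^\perp$.

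Apply Lemma 1 to this conditional law. Draw $W_\mu$ from the resulting coupling, using only $(\Sigma_\mu,U)$ and fresh randomness. On the exceptional event, draw $W_\mu$ uniform in $x_J^\perp$ using only $\Sigma_\mu$. Then

$$W_\mu\text{ is uniform in }x_{J_\mu}^\perp\text{ given }\Sigma_\mu,\tag{8}$$

$$P\big(D(U_\nu,W_\mu)>\rho\big)\le2\delta,\qquad \rho=C\sqrt k.\tag{9}$$

Let the tuple $\mathcal R_\nu$ consist of the label, the final list, $U_\nu$, and the three pairs $(\Sigma_\mu,W_\mu)$. Denote its law by $\mathcal L_\nu$.

*Step 3: Resampling from the root.* An internal node $\mu$ other than the root has a pair $(\Sigma_\mu,W_\mu)$ in its own tuple and another in its parent's tuple. By (8), the two pairs have the same law.

On a new probability space, draw the tuple of the root from its law. Proceed downward. For each internal node $\mu$, draw $\mathcal R_\mu$ with fresh randomness from $\mathcal L_\mu$, conditioned on the pair $(\Sigma_\mu,W_\mu)$ supplied by its parent. By induction, every $\mathcal R_\mu$ has marginal law $\mathcal L_\mu$.

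Every almost sure property of a single tuple is therefore preserved. States at shared endpoints agree, an input retained by a parent agrees with its value in the child, and the inputs of a leaf $(a,b]$ drive the recursion from $z_a$ to $z_b$. Thus the leaves form a sequence $x_1',\dots,x_n'$ that drives the recursion from $z_0$ to the final state in the root summary. That state has the same law as the original $z_n$.

Let $W$ be the subspace paired with the root summary. By (7) and (9), except with probability $7n\delta$, every list has length below $h$ and all distances in (9) are at most $\rho$. In that case, the triangle inequality along the tree gives

$$D(U_\nu,W)\le D_0:=2L\rho\quad\text{for every internal node }\nu.\tag{10}$$

*Step 4: Bounding the discarded inputs.* If $t$ is retained at the root, then $\Pi_Wx_t'=0$. Otherwise there is an internal node $\nu$ at which $t\in A\setminus J_\nu$, and $x_t'$ equals the vector $x_t$ in $\mathcal R_\nu$.

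Fix $\nu$ and $t$, and put $u=\beta+6\log n$. Let $\mathcal B_{\nu,t}$ be the event that $t\in A\setminus J_\nu$, that $|J_\nu|<h$, and that

$$D(U_\nu,W)\le D_0,\qquad \|\Pi_Wx_t\|>C_1(D_0+\sqrt u).\tag{11}$$

By Step 3, the conditional law of $W$ given $\mathcal R_\nu$ depends only on $(\Sigma_\nu,W_\nu)$. By Step 2, $W_\nu$ was drawn using only $(\Sigma_\nu,U_\nu)$. Consequently, given the label $\ell$, the final list $\tau$, the vectors $x_A$, and $U_\nu$, the law of $W$ depends only on $(\ell,\tau,x_\tau,U_\nu)$. In particular, it does not depend on the discarded vector $x_t$.

Let $\varphi_{\ell,\tau}(x_\tau,x_t,U)$ be the probability of (11) under this law. By Lemma 2 and Fubini's theorem, its conditional mean under $Q_{\tau\cup\{t\}}$, given $(x_\tau,U)$, is at most $3e^{-u}$. If the list stops at $\tau$ with $|\tau|<h$, then $t$ is not heavy. Summing over the pairs $(\ell,\tau)$ with $|\tau|<h$ and $t\in A\setminus\tau$, we obtain

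$$
\begin{aligned}
P(\mathcal B_{\nu,t})
&\le\sum_{\ell,\tau}\int\varphi_{\ell,\tau}\,\mathbf 1\{t\text{ not heavy}\}\,f_{\ell,\tau,t}\,dQ_{\tau\cup\{t\}}\\
&\le e^\beta\sum_{\ell,\tau}\int\varphi_{\ell,\tau}\,\bar f_{\ell,\tau,t}\,dQ_{\tau\cup\{t\}}\\
&\le3e^{\beta-u}\sum_{\ell,\tau}P(\mathcal E_{\ell,\tau})\ \le\ 3hn^{-6}.
\end{aligned}
$$

The last inequality holds because the events $\mathcal E_{\ell,\tau}$ with a given length of $\tau$ are disjoint.

There are at most $n^2$ pairs $(\nu,t)$. Hence, except with probability $7n\delta+3hn^{-4}\le n^{-2}$, every $t$ satisfies

$$\|\Pi_Wx_t'\|\le C_1(D_0+\sqrt u)\le C\sqrt k\,\log(2n/N).$$

The existence of such a sequence and subspace is a property of the final state alone, and that state has the law of $z_n$. ∎

One consequence is that persistence of excitation cannot be certified at its true level. Suppose a recursion outputs a number that never exceeds the smallest eigenvalue of $n^{-1}\sum_tx_tx_t^T$. Taking the trace over $W$ shows that, on Gaussian inputs, its output is at most $Ck\log^2(2n/N)/N$ with probability at least $1-n^{-2}$. The eigenvalue itself tends to one as $n/N$ grows.

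For set-membership filtering, Theorem 1 gives the following.

*Theorem 2:* Run an $M$-bit bounding recursion on $n\ge N$ samples of Gaussian data (Formulation 2), and put

$$R=\min\left\{\frac{\sigma_0}2,\ \frac{c\,\varepsilon_{(\lceil N/2\rceil)}\,N}{\sqrt{M+N\log n}\ \log^{3/2}n}\right\}.\tag{12}$$

With probability at least $1-n^{-2}$, there is a subspace $W$ of dimension at least $N/4$ such that $\mathcal S_n$ contains the segment from $\theta_*-Rw$ to $\theta_*+Rw$ for at least half of the unit vectors $w\in W$. In particular, $\operatorname{rad}\mathcal S_n\ge R$.

*Proof:* Condition on $(v_t)$ and on the inputs at the $\lfloor N/2\rfloor$ times of smallest slack. Call these times *fixed*, and let $V$ be the orthogonal complement of their inputs. Then $\dim V\ge N/2$. At each other time, write $x_t=a_t+y_t$ with $a_t\perp V$ and $y_t\in V$, and condition on all the $a_t$.

The filter is now an $M$-bit recursion driven by independent standard Gaussian vectors $y_t\in V$. At the fixed times it reads a dummy vector and ignores it. Theorem 1, applied in $V$, supplies a sequence $(y_t')$ and a subspace $W\subset V$ of dimension at least $N/4$.

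Put $x_t'=x_t$ at the fixed times and $x_t'=a_t+y_t'$ elsewhere, and put $d_t'=\theta_*^Tx_t'+v_t$. These data lead to the same final state, and hence to the same set $\mathcal S_n$. By the guarantee, $\mathcal S_n$ contains their membership set.

For $w\in W$, we have $w^Tx_t'=0$ at the fixed times and $w^Tx_t'=w^T\Pi_Wy_t'$ elsewhere. By (3), (4), and a union bound over $t$, at least half of the unit vectors $w\in W$ satisfy

$$\max_t|w^Tx_t'|\le C\sqrt{k/N}\,\log^{3/2}n.$$

The slack at every time that is not fixed is at least $\varepsilon_{(\lceil N/2\rceil)}$. So, for such $w$ and $|s|\le R$, with $c$ small enough,

$$|d_t'-(\theta_*+sw)^Tx_t'|\le|v_t|+\varepsilon_t=\gamma$$

for all $t$. Also $\|\theta_*+sw\|\le\sigma_0$. Thus $\theta_*+sw\in\mathcal S_n$. ∎

If $|v_t|\le\gamma/2$, every slack lies in $[\gamma/2,\gamma]$. For large $\sigma_0$ and $n\ge KN$, Theorem 2 and Proposition 1 then give, with high probability,

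$$\frac{\operatorname{rad}\mathcal S_n}{\operatorname{rad}\psi_n}\ge\frac{cN}{\sqrt{M+N\log n}\ \log^{3/2}n}.\tag{13}$$

The same holds for independent noise uniform on $[-\gamma,\gamma]$, since both order statistics are then of order $\gamma N/n$ with high probability. The loss persists over very long records. If $M\le N^{2-a}$ with $0<a\le6/7$, the right side of (13) is at least $cN^{a/4}$ for all $n\le\exp(N^{a/6})$.

Reusing the data helps only as much as multiplying the memory. For $p$ passes over the record, replace $z_t$ by the list of the $p$ states reached at position $t$. The proof of Theorem 1 used only the number of possible states and their consistency along the tree. The root summary ensures that each pass starts where the previous one ended. Both theorems therefore hold with $pM$ in place of $M$.

Nor is a true linear system needed. Consider an array with $x_t=\Gamma b_t+g_t$, where $\operatorname{rank}\Gamma\le N/2$, the $g_t$ are independent standard Gaussian vectors independent of the sources $(b_t)$, and $d_t$ is a function of the sources. Take $\theta_*$ in the range of $\Gamma$ with $\|\theta_*\|\le\sigma_0/2$. The proof of Theorem 2 applies with no fixed times and with $V$ the orthogonal complement of that range. Whenever the errors of $\theta_*$ on the record are at most $\gamma/2$, it gives (12) with slack $\gamma/2$, outside an event of probability $n^{-2}$.

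## IV. BOUNDING SPHEROIDS ALGORITHMS WITH PROBES

A spheroid can shrink if the algorithm also measures how much the past inputs have contracted the parameter space. This can be done by passing probe vectors through the homogeneous NLMS recursion.

Both algorithms below discard any sample with $\|x_t\|^2<N/2$ or $|d_t|>2\sigma_0\|x_t\|$. Write the $j$th retained sample as $(u_j,y_j)=(x_t,d_t)/\|x_t\|$. Every $\theta$ in the membership set satisfies

$$y_j=u_j^T\theta+\xi_j,\qquad |\xi_j|\le\gamma\sqrt{2/N}.\tag{14}$$

On Gaussian data, a sample that passes the first test also passes the second, and the $u_j$ are independent and uniform on the unit sphere. A sample is discarded with probability at most $e^{-cN}$. By Markov's inequality, at least half of any prescribed number of samples are retained, except with probability $1/N$.

*Theorem 3:* Let $\lambda=\log(N\sigma_0/\gamma)$ and $CN\lambda\le M\le N^2\lambda$. There is an $M$-bit bounding recursion which, on Gaussian data, satisfies with probability at least $1-2/N$

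$$\operatorname{rad}\mathcal S_n\le\frac{C\gamma\lambda N}{\sqrt M}\qquad\text{for all }n\ge\frac{C\lambda^2N^3}M.\tag{15}$$

*Proof:* Fix $1\le m\le N$ and split the coordinates into $q=\lceil N/m\rceil$ groups of size at most $m$. Process the groups in turn, giving each $T=\lceil2N\lambda\rceil$ retained samples.

For one group, let $P_0$ be the matrix whose columns are its coordinate vectors, and let $\hat\theta_0=0$. Numbering its samples $j=1,\dots,T$, compute

$$c_j=P_{j-1}^Tu_j,\qquad P_j=P_{j-1}-u_jc_j^T,\qquad \hat\theta_j=\hat\theta_{j-1}+y_jc_j.\tag{16}$$

Telescoping gives

$$P_0=P_T+\sum_ju_jc_j^T,\qquad \sum_jc_jc_j^T=I-P_T^TP_T\preceq I.$$

For $\theta$ in the membership set, (14) yields $P_0^T\theta-\hat\theta_T=P_T^T\theta-\sum_j\xi_jc_j$. Hence

$$\|P_0^T\theta-\hat\theta_T\|\le\sigma_0\|P_T\|_F+\gamma\sqrt{2T/N}.\tag{17}$$

After each group, keep $\hat\theta_T$, add $\|P_T\|_F^2$ to a running sum $Z$, and reuse the memory of $P_T$. Report $\mathcal S_0$ until all groups are finished. From then on, report the spheroid whose center is assembled from the $q$ vectors $\hat\theta_T$ and whose radius is

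$$\sigma=\sigma_0\sqrt Z+\gamma\sqrt{2qT/N}+\gamma.\tag{18}$$

By (17) and the triangle inequality, the first two terms already suffice to enclose the membership set for arbitrary data.

The last term absorbs rounding. In units where $\gamma=1$, all stored numbers are bounded by a fixed power of $N\sigma_0$. The map $P\mapsto(I-uu^T)P$ is nonexpansive. Hence rounding to a grid of spacing $e^{-C\lambda}$ changes the final center and radius by at most $1/2$ each. The state occupies at most $C_2mN\lambda$ bits, for an absolute constant $C_2\ge1$.

On Gaussian data,

$$EZ=N(1-1/N)^T\le\frac{\gamma^2}{N\sigma_0^2},$$

so $\sigma_0\sqrt Z\le\gamma$ except with probability $1/N$. Then $\sigma\le C\gamma\sqrt{N\lambda/m}$. The computation ends within $2qT$ samples, except with probability $1/N$. Taking $m=\lfloor M/(C_2N\lambda)\rfloor$ gives (15). ∎

Suppose that $|v_t|\le\gamma/2$, that $\sigma_0\ge\gamma\sqrt N$, and that $\sigma_0/\gamma$ and $n$ are polynomial in $N$. For the memories and record lengths in Theorem 3, Theorems 2 and 3 show that the smallest guaranteed radius attainable with high probability is

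$$\gamma N/\sqrt M,$$

up to powers of $\log N$. With one probe, (16) has linear complexity and gives a radius of about $\gamma\sqrt N$.

The next theorem shows that this loss comes from demanding certainty.

*Theorem 4:* Let $0<\alpha\le1/2$ and $\lambda'=\log(N\sigma_0/(\gamma\alpha))$. There is a recursion with $CN\lambda'$ bits of state, started from a random state, with the following properties.

1. For every fixed data sequence, with probability at least $1-\alpha$, $\psi_n\subset\mathcal S_n$ for all $n$.
2. On Gaussian data, with probability at least $1-2/N$, $\operatorname{rad}\mathcal S_n\le C\gamma\sqrt{\lambda'}$ for all $n\ge CN\lambda'$.

*Proof:* Run SM-NLMS from $\theta_0=0$ on $T=\lceil2N\lambda'\rceil$ retained samples. Its update, the projection onto the current constraint set, is

$$\theta_j=\theta_{j-1}+(y_j-u_j^T\theta_{j-1}-\zeta_j)u_j.$$

Here $\zeta_j$ is the prediction error clipped to $[-\gamma,\gamma]$ and divided by the input norm, so $|\zeta_j|\le\gamma\sqrt{2/N}$. Alongside it, draw $g_0$ uniformly on the unit sphere and compute $g_j=(I-u_ju_j^T)g_{j-1}$. Report $\mathcal S_0$ until step $T$. From then on, report the spheroid with center $\theta_T$ and radius

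$$\sigma=\frac{\sigma_0\sqrt N\,\|g_T\|}\alpha+2\gamma\sqrt{2T/N}+\gamma.\tag{19}$$

Let $\Phi=(I-u_Tu_T^T)\cdots(I-u_1u_1^T)$. For $\theta$ in the membership set, (14) gives $\theta-\theta_T=\Phi\theta+e_T$, where $e_0=0$ and

$$e_j=(I-u_ju_j^T)e_{j-1}+(\zeta_j-\xi_j)u_j.$$

The two terms are orthogonal, so $\|e_T\|\le2\gamma\sqrt{2T/N}$.

Let $w$ be a top right singular vector of $\Phi$. It does not depend on $g_0$, and $\|g_T\|\ge\|\Phi\|\,|w^Tg_0|$. The density of $w^Tg_0$ is at most $\sqrt{N/(2\pi)}$, so $|w^Tg_0|\ge\alpha/\sqrt N$ with probability at least $1-\alpha$. On this event, (19) encloses the membership set. Rounding to spacing $e^{-C\lambda'}$ is absorbed by the last term of (19) as before, since both recursions are nonexpansive.

On Gaussian data, $E\|g_T\|^2=(1-1/N)^T$. The first term of (19) therefore has second moment at most $\gamma^2/N$, and it exceeds $\gamma$ with probability at most $1/N$. The computation ends within $2T$ samples, except with probability $1/N$. ∎

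## V. CONCLUSION

The point-wise and set-bounding approaches have very different memory requirements on independent Gaussian inputs. With noise at most $\gamma/2$ and a large initial radius of polynomial size, nearly linear memory gives a point estimate accurate to about $\gamma$, together with a spheroid of that size which is valid with high probability. On records of polynomial length, a region that is valid for all data must have radius at least about $\gamma N/\sqrt M$. A spheroid with deterministic probes attains this radius once the record is long enough. In this setting, the quadratic storage of bounding ellipsoids algorithms is necessary for tight guarantees, up to logarithmic factors.

Independence of the input vectors cannot simply be dropped. For a tapped delay line, the sample covariance is determined by $O(N)$ running correlations and boundary samples, so a least-squares bounding ellipsoid fits in $O(N)$ words. The logarithmic gap between (12) and (15) remains open. So do a matching algorithm for noise that reaches the error bound, and the question whether the roughly $N^3/M$ samples used in Theorem 3 are necessary.

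## REFERENCES

[1] S. Gollamudi, S. Nagaraj, S. Kapoor, and Y.-F. Huang, "Set-membership filtering and a set-membership normalized LMS algorithm with an adaptive step size," *IEEE Signal Process. Lett.*, vol. 5, 1998.

[2] E. Fogel and Y.-F. Huang, "On the value of information in system identification—Bounded noise case," *Automatica*, vol. 18, 1982.

[3] A. Vicino and G. Zappa, "Sequential approximation of feasible parameter sets for identification with set membership uncertainty," *IEEE Trans. Automat. Contr.*, vol. 41, 1996.

[4] M. Casini, A. Garulli, and A. Vicino, "A linear programming approach to online set membership parameter estimation for linear regression models," *Int. J. Adapt. Control Signal Process.*, vol. 31, 2017.

[5] J. I. Chu and G. Schnitger, "The communication complexity of several problems in matrix computation," *J. Complexity*, vol. 7, 1991.

[6] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff, "Frequent directions: Simple and deterministic matrix sketching," *SIAM J. Comput.*, vol. 45, 2016.

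[7] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," in *Proc. COLT*, 2019, arXiv:1902.03498.

[8] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," in *Proc. STOC*, 2019, arXiv:1904.08544.

[9] OpenAI, "Memory and precision in noiseless Gaussian regression," preprint, github.com/openai/math, 2026.

[10] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Comput.*, vol. 45, 2016.

[11] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, vol. 1, 1980.

[12] J. D. Dixon, "Estimating extremal eigenvalues and condition numbers of matrices," *SIAM J. Numer. Anal.*, vol. 20, 1983.

[13] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

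[14] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.

[15] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019, ch. 5.

[16] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, 1965.

[17] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.
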